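# Uniformly elliptic barrier operators and finite length of descent trajectories in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the systems $\dot x+A_x\nabla f(x)=0$ driven by the elliptic barrier operators of Bolte and Teboulle, for a smooth convex function $f$ that attains its minimum on a closed convex subset of $\mathbb R^n$. We call $A$ uniformly elliptic if its rate of descent is at least a fixed fraction of that of gradient projection. We prove that every trajectory then has finite length and converges to a minimizer. Neither a Fejér-type Lyapunov functional nor a Łojasiewicz inequality is needed. The proof rests on a geometric theorem: a polygonal path in $\mathbb R^n$ has length comparable to its chord if the distance from each vertex to the convex hull of the later ones is at least a fixed fraction of the next step. The same theorem shows that sufficient decrease and relative error imply finite length for every closed proper convex function on $\mathbb R^n$ with a minimizer. We apply these results to a question left open by Bolte and Teboulle. Convergence holds for all bounded orbits of their Bregman projection systems and for all orbits generated by their second order kernels. It can fail for their second Bregman model.

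**Key words:** Gradient-like systems, elliptic barrier operators, convex minimization, finite length, angle condition, self-contracted curves, variable metric methods, interior proximal algorithms.

## 1 Introduction

We are concerned with the long-time behavior of descent methods for the problem

$$(\mathcal P)\qquad \min\{f(x):x\in\overline C\},$$

where $C\subset\mathbb R^n$ is nonempty, open and convex, $f$ is convex, and the solution set $S$ is nonempty.

Bolte-Teboulle [9] gathered many continuous interior methods for $(\mathcal P)$ into the single model

$$(A\text{-}DM)\qquad \dot x(t)+A_{x(t)}\nabla f(x(t))=0,\qquad x(0)\in C.$$

The operator $A$ may be nonlinear, and its main property is the ellipticity inequality $\langle A_xv,v\rangle\ge\alpha|A_xv|^2$. This gives $\dot x\in L^2$, which does not imply convergence. Convergence was proved in [9] for three families of operators, each with its own Lyapunov functional measuring a distance to the solutions. For the other operators of that paper it was left open [9, Remark 5.2].

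Behind this question lies a more general one: does a descent method converge on a convex function merely because it descends at a uniform rate? Three approaches are available, and none of them decides it.

The first is Fejér monotonicity, which needs a close algebraic match between the method and a distance. For variable metric methods it leads to summability conditions on the changes of metric; see Combettes-Vũ [11] and Salzo [20]. Its limits for Bregman distances are described by Pauwels [19].

The second is the Kurdyka-Łojasiewicz (KL) inequality. It gives finite length under very flexible hypotheses on the method; see Absil-Mahony-Andrews [1], Attouch-Bolte-Svaiter [2], Bolte-Sabach-Teboulle [8] and, for Bregman dynamics, Chen-Fan-So [10]. However, a smooth convex function need not satisfy it (Bolte-Daniilidis-Ley-Mazet [6]). Several classical methods do in fact diverge on such functions (Bolte-Pauwels [7]).

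The third goes back to Manselli-Pucci [17], who bounded the length of steepest descent curves of quasiconvex functions. It grew into the theory of self-contracted curves; see Daniilidis-David-Durand-Cartagena-Lemenant [12], Stepanov-Teplitskaya [21] and Böhm-Daniilidis [4]. Self-contractedness again refers to one fixed distance. The work closest to ours is that of Daniilidis-Deville-Durand-Cartagena [13], who relax it in two ways. Their metric relaxation gives finite length when its parameter is below $1/n$. Their cone condition gives finite length in the plane, but admits bounded curves of infinite length in $\mathbb R^3$.

We show that, in finite dimension, convexity yields the finite length conclusion of the KL theory without the KL inequality. There are three results.

*(a) A length estimate.* Let $c\in(0,1]$ be arbitrary. If $x_0,\dots,x_N\in\mathbb R^n$ satisfy

$$\operatorname{dist}\big(x_k,\operatorname{conv}\{x_{k+1},\dots,x_N\}\big)\ge c\,|x_{k+1}-x_k|\qquad(k<N),$$

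then $\sum_k|x_{k+1}-x_k|\le\Gamma(n,c)\,|x_N-x_0|$ (Theorem 3.1). Consequently, a bound of Manselli-Pucci type holds for curves that deviate from steepest descent by any fixed angle less than $\pi/2$.

*(b) Descent sequences.* The sufficient decrease and relative error conditions of [2] imply finite length and convergence for every closed proper convex function with a minimizer (Theorem 4.1 and Corollary 4.1). Under the usual smoothness and stepsize assumptions, this covers cyclic block proximal gradient methods. It also covers forward-backward methods whose metrics vary arbitrarily between fixed bounds.

*(c) Barrier operators.* If $A$ is uniformly elliptic and $f$ is smooth, every trajectory of $(A\text{-}DM)$ has finite length and converges to a point of $S$. It suffices that $A$ be uniformly elliptic near one cluster point (Theorem 5.1). For the operators left open in [9] we obtain the following.

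- Bounded orbits of the Bregman projection systems converge. All orbits are bounded if $S$ is bounded or the kernel has a globally Lipschitz gradient.
- All orbits generated by the second order kernels of [9] converge, without the restriction on the parameters imposed there.
- Orbits of the second Bregman model converge if they have a cluster point in $C$. They can diverge otherwise, already for the regularized Burg entropy in the plane.

Section 2 introduces uniform ellipticity and verifies it on examples. Sections 3, 4 and 5 prove (a), (b) and (c), respectively.

NOTATIONS. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $P_{\overline C}$ for the projection onto $\overline C$, and $\delta_{\overline C}$ for the indicator function. We set $s_+=\max(s,0)$. For a convex function $F$ and $\varepsilon\ge0$, the relation $w\in\partial_\varepsilon F(x)$ means that $F(z)\ge F(x)+\langle w,z-x\rangle-\varepsilon$ for all $z$.

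## 2 Uniformly elliptic barrier operators

### 2.1 Definitions

Following [9], a map $A:C\times\mathbb R^n\to\mathbb R^n$ is an *elliptic barrier operator* if it has the following properties.

- (r1) $A$ is Lipschitz continuous on compact sets.
- (r2) For some $\alpha>0$ and all $(x,v)$, $\langle A_xv,v\rangle\ge\alpha|A_xv|^2$.
- (r3) $A_xv\ne0$ whenever $v\neq0$.
- (v) Given a boundary point $b$, an outer normal $\nu$ to $\overline C$ at $b$, and $M>0$, there is $K>0$ such that $\langle-A_xv,\nu\rangle\le K\langle b-x,\nu\rangle$ for $x\in C$ near $b$ and $|v|\le M$.

Whenever we consider $(A\text{-}DM)$ we assume

$$(\mathcal H)\qquad f:\mathbb R^n\to\mathbb R\text{ is convex and }C^1,\quad\nabla f\text{ is Lipschitz on bounded sets},\quad S\ne\emptyset.$$

By [9, Theorem 2.1], the system then has a unique $C^1$ solution $x:[0,+\infty)\to C$. Apart from this fact, our convergence proofs use only (r2) among the four properties.

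We compare the descent produced by $A$ with the regularized gap function of Fukushima [14],

$$\gamma(x,v)=\max_{u\in\overline C}\Big\{\langle v,x-u\rangle-\tfrac12|u-x|^2\Big\}.\tag{2.1}$$

**Definition 2.1** *An elliptic barrier operator $A$ is uniformly elliptic if there is $\beta>0$ such that*

$$\langle A_xv,v\rangle\ge\beta\,\gamma(x,v)\tag{2.2}$$

*on $C\times\mathbb R^n$. It is uniformly elliptic near $\bar x\in\overline C$ if, for every $M>0$, there are $\beta,\rho>0$ such that (2.2) holds whenever $x\in C$, $|x-\bar x|\le\rho$ and $|v|\le M$.*

**Remark 2.1** The maximum in (2.1) is attained at $P_{\overline C}(x-v)$. For the gradient projection operator $A^P_xv=x-P_{\overline C}(x-v)$, this gives

$$\tfrac12\langle A^P_xv,v\rangle\le\gamma(x,v)\le\langle A^P_xv,v\rangle .$$

Thus (2.2) asks for a fixed fraction of the descent of $A^P$. When $C=\mathbb R^n$ it reads $\langle A_xv,v\rangle\ge\frac\beta2|v|^2$. No linearity, symmetry or monotonicity of $A_x$ is required.

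### 2.2 Operators generated by distance-like functions

The class $\mathcal D$ of [9] consists of the functions $d(u,x)=\frac\alpha2|u-x|^2+d_0(u,x)$ on $\mathbb R^n\times C$, with $\alpha>0$. Here $d_0$ takes values in $[0,+\infty]$, is closed and convex in $u$, is $C^1$ on $C\times C$, and satisfies $\nabla_1d_0(x,x)=0$. One sets

$$A^d_xv=x-u^d,\qquad u^d=\arg\min_u\{\langle v,u\rangle+d(u,x)\}.$$

Uniform ellipticity follows from a quadratic upper bound on $d$. The bound is needed only halfway to the boundary, so $d(\cdot,x)$ may be a barrier.

**Proposition 2.1** *Let $d\in\mathcal D$ be such that $A^d$ is an elliptic barrier operator. Suppose that, for some $B>0$,*

$$d(u,x)\le\tfrac B2|u-x|^2\qquad\text{for }x\in C,\ u\in\tfrac12(x+\overline C).\tag{2.3}$$

*Then $A^d$ is uniformly elliptic. If (2.3) is assumed only for $x$ and $u$ in a neighborhood of $\bar x\in\overline C$, then $A^d$ is uniformly elliptic near $\bar x$.*

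**Proof.** Let $p=P_{\overline C}(x-v)$ and $u=x+s(p-x)$, where $0<s\le\min(1/2,1/B)$. Then $u\in\frac12(x+\overline C)$. Since $d\ge0$, the definition of $u^d$ gives

$$\langle A^d_xv,v\rangle\ge\langle v,x-u^d\rangle-d(u^d,x)\ge\langle v,x-u\rangle-d(u,x).$$

By (2.3), the last term is at least

$$s\langle v,x-p\rangle-\tfrac{Bs^2}2|p-x|^2\ge s\,\gamma(x,v).$$

For the local statement, note that $|u-x|\le s|v|$. Hence, for $|v|\le M$, a fixed small $s$ keeps $u$ in the prescribed neighborhood when $x$ is close to $\bar x$. $\square$

**Example 2.1** The following are elliptic barrier operators, by [9, Propositions 4.1, 4.4 and 4.3] respectively.

*(a) Bregman projection operators.* Let $h=\frac\alpha2|\cdot|^2+h_0$, where $h_0:\mathbb R^n\to\mathbb R$ is convex and $\nabla h_0$ is Lipschitz on bounded sets. Put

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle,\qquad\tilde D_h(u,x)=D_h(u,x)+\delta_{\overline C}(u).$$

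On a ball where $\nabla h$ is $B$-Lipschitz we have $D_h(u,x)\le\frac B2|u-x|^2$. Thus $A^{\tilde D_h}$ is uniformly elliptic near every point of $\overline C$. It is uniformly elliptic if $\nabla h$ is globally Lipschitz.

*(b) Second order kernels.* Let $C=\mathbb R^n_{++}$, $\alpha,\mu>0$, and

$$d_\varphi(u,x)=\sum_ix_i^2\varphi(u_i/x_i),\qquad\varphi(s)=\tfrac\alpha2(s-1)^2+\mu\varphi_0(s).$$

As in [3, 9], $\varphi_0$ is a closed convex function with domain in $[0,+\infty)$, strictly convex and $C^2$ on $(0,+\infty)$. It satisfies $\varphi_0'(0^+)=-\infty$, $\varphi_0(1)=\varphi_0'(1)=0<\varphi_0''(1)$ and

$$\varphi_0''(1)(1-1/s)\le\varphi_0'(s)\le\varphi_0''(1)(s-1).$$

For $s\ge1/2$ we get $|\varphi_0'(s)|\le2\varphi_0''(1)|s-1|$, hence $\varphi_0(s)\le\varphi_0''(1)(s-1)^2$. So (2.3) holds with $B=\alpha+2\mu\varphi_0''(1)$, and $A^{d_\varphi}$ is uniformly elliptic. The convergence results of [3, 9] require in addition

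$$\alpha\ge\mu\varphi_0''(1).\tag{2.4}$$

We do not assume this.

*(c) The second Bregman model.* Let $h=\frac\alpha2|\cdot|^2+h_0$, where $h_0$ is closed, convex and essentially smooth, $\operatorname{int}\operatorname{dom}h_0=C$, and $\nabla h_0$ is locally Lipschitz on $C$. The system $(A^{D_h}\text{-}DM)$ is

$$\nabla h(x+\dot x)-\nabla h(x)+\nabla f(x)=0.\tag{2.5}$$

As in (a), $A^{D_h}$ is uniformly elliptic near every point of the open set $C$.

## 3 A general length estimate

This section is purely geometric. Its result is the following.

**Theorem 3.1** *For every $n\ge1$ and $c\in(0,1]$ there is a finite constant $\Gamma(n,c)$ with the following property. Let $x_0,\dots,x_N,z\in\mathbb R^n$ and $\ell_0,\dots,\ell_{N-1}\ge0$ satisfy, for all $k<N$,*

$$|x_{k+1}-x_k|\le\ell_k,\qquad\operatorname{dist}\big(x_k,\operatorname{conv}\{x_{k+1},\dots,x_N,z\}\big)\ge c\,\ell_k.\tag{3.1}$$

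*Then $\sum_{k<N}\ell_k\le\Gamma(n,c)\,|z-x_0|$.*

The arguments of [12, 13, 17] use the fact that the future of each point lies in a uniformly pointed cone. Condition (3.1) supplies only a half-space. We recover a pointed cone by cutting the path into blocks, ending each block as soon as the normals of its half-spaces span the space in a quantitative sense. Before its last step, a block can be projected onto a hyperplane and treated by induction on the dimension. Projection creates small errors, so the statement proved by induction must tolerate them.

The cutting procedure is in the spirit of the inductions of Meshulam [18] and Güntürk-Thao [16], which concern projections onto a fixed finite family of subspaces.

### 3.1 Sequences with a pointed future

We first treat the pointed case. The use of a finite net of directions comes from [12].

**Lemma 3.1** *Let $\delta,\kappa\in(0,1]$. Let $p_0,\dots,p_q\in\mathbb R^m$, numbers $\Lambda_i\ge|p_{i+1}-p_i|$ and unit vectors $e_i$ satisfy*

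$$\langle e_i,p_j-p_i\rangle\ge\delta|p_j-p_i|,\qquad|p_j-p_i|\ge\kappa\Lambda_i\qquad(0\le i<j\le q).$$

*Then*

$$\sum_{i<q}\Lambda_i\le\Big(1+\frac2{\delta\kappa}\Big)^{(5/\delta)^m}|p_q-p_0|.$$

**Proof.** The unit sphere has a $\delta/2$-net with at most $(5/\delta)^m$ elements. For each $i<q$ choose $\theta_i$ in the net with $|\theta_i-e_i|\le\delta/2$, and call it the color of $i$. Then

$$\langle\theta_i,p_j-p_i\rangle\ge\tfrac{\delta\kappa}2\Lambda_i\qquad(j>i).$$

Let $i_1<\dots<i_s$ be the indices of one color $\theta$, and put $i_{s+1}=q$. Summing the inequalities for the pairs $(i_t,i_{t+1})$ gives

$$\frac{\delta\kappa}2\sum_{t=1}^s\Lambda_{i_t}\le\langle\theta,p_q-p_{i_1}\rangle\le|p_q-p_0|+\sum_{i<i_1}\Lambda_i.\tag{3.2}$$

Order the colors by first appearance. Let $W_r$ be $|p_q-p_0|$ plus the sum of the $\Lambda_i$ over the first $r$ colors. For the $r$-th color, the right side of (3.2) is at most $W_{r-1}$. Hence $W_r\le(1+\frac2{\delta\kappa})W_{r-1}$, and the result follows. $\square$

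### 3.2 Induction on the dimension

Fix $c\in(0,1]$.

**Definition 3.1** *Let $\varepsilon\ge0$. An $\varepsilon$-chain in a Euclidean space consists of points $x_0,\dots,x_N$ and, for $k<N$, weights $\ell_k>0$ and vectors $\nu_k$ such that $|\nu_k|\le1$, $|x_{k+1}-x_k|\le\ell_k$ and*

$$\langle\nu_k,x_j-x_k\rangle\ge c\,\ell_k-\varepsilon L_{k,j}\qquad(0\le k<j\le N).\tag{3.3}$$

*Here $L_{k,j}=\ell_k+\dots+\ell_{j-1}$ and $L_{k,k}=0$.*

Consecutive points of an $\varepsilon$-chain form an $\varepsilon$-chain.

**Proposition 3.1** *For every $m\ge0$ there are $\varepsilon_m,\eta_m\in(0,1]$, depending only on $m$ and $c$, such that every $\varepsilon_m$-chain in dimension $m$ satisfies*

$$|x_N-x_0|\ge\eta_mL_{0,N}.$$

**Proof.** For $m=0$ take $\varepsilon_0=c/2$ and $\eta_0=1$. Then (3.3) forces $N=0$.

Let $m\ge1$, and write $\varepsilon'=\varepsilon_{m-1}$, $\eta'=\eta_{m-1}$. Define successively

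$$\sigma=\frac{\varepsilon'\eta'}6,\qquad\kappa=\frac{c\sigma}4,\qquad\delta=\frac{\kappa\sigma}{6m},\qquad\eta=\Big(1+\frac2{\delta\kappa}\Big)^{-(5/\delta)^m},\qquad\varepsilon=\frac{c\eta\delta}8.$$

We show by induction on $N$ that $\varepsilon_m=\varepsilon$ and $\eta_m=\eta$ are suitable. The case $N=0$ is trivial. Consider an $\varepsilon$-chain with $N\ge1$, and assume the conclusion for shorter ones.

*Step 1: the error is small compared with the chord.* We claim that

$$\varepsilon L_{k,j}\le\delta|x_j-x_k|\qquad(0\le k<j\le N).\tag{3.4}$$

This is equivalent to $|x_j-x_k|\ge c\eta L_{k,j}/8$. For $(k,j)\ne(0,N)$ it follows from the induction hypothesis on $N$.

For the remaining pair put $L=L_{0,N}$. If $\ell_0\le\eta L/4$, then

$$|x_N-x_0|\ge\eta(L-\ell_0)-\ell_0\ge\eta L/2.$$

Otherwise (3.3) gives $|x_N-x_0|\ge c\ell_0-\varepsilon L\ge c\eta L/8$. This proves (3.4).

*Step 2: blocks.* Call an interval of indices $[a,b)$ *flat* if there is a unit vector $\xi$ with $|\langle\nu_k,\xi\rangle|\le\sigma$ for all $k\in[a,b)$. The empty interval is flat.

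Set $a_0=0$. If $a_i<N$, let $a_{i+1}$ be the least $b\in(a_i,N]$ for which $[a_i,b)$ is not flat, and let $a_{i+1}=N$ if there is no such $b$. This produces $0=a_0<\dots<a_q=N$.

Fix a block $[a,b)=[a_i,a_{i+1})$ and put $\Lambda=L_{a,b}$. The interval $[a,b-1)$ is flat. We claim that no point $z$ satisfies

$$|z-x_a|<\kappa\Lambda\quad\text{and}\quad\langle\nu_k,z-x_k\rangle\ge c\ell_k-\kappa\Lambda\ \text{ for all }k\in[a,b).\tag{3.5}$$

Suppose that $z$ does, and put $\Lambda'=L_{a,b-1}$. The inequality for $k=b-1$ gives $c\ell_{b-1}\le2\kappa\Lambda+\Lambda'$, so $c\Lambda\le2\kappa\Lambda+2\Lambda'$. Since $\kappa\le c/4$, we obtain

$$\Lambda'\ge c\Lambda/4>0,\qquad\kappa\Lambda\le\sigma\Lambda'.\tag{3.6}$$

Let $\xi$ be a unit vector showing that $[a,b-1)$ is flat, and let $\pi$ be the orthogonal projection onto $\xi^\perp$. For $k\in[a,b-1)$ and every $w$,

$$\langle\pi\nu_k,\pi w\rangle\ge\langle\nu_k,w\rangle-\sigma|w|.\tag{3.7}$$

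Since $\varepsilon+\sigma\le\varepsilon'$, the points $\pi x_a,\dots,\pi x_{b-1}$, with weights $\ell_k$ and vectors $\pi\nu_k$, form an $\varepsilon'$-chain in dimension $m-1$. Therefore $|\pi x_{b-1}-\pi x_a|\ge\eta'\Lambda'$, and

$$\ell:=|\pi z-\pi x_{b-1}|\ge(\eta'-\sigma)\Lambda'\ge\eta'\Lambda'/2.$$

For $k\in[a,b-1)$ we have $|z-x_k|\le2\Lambda'$. Hence (3.5)–(3.7) give

$$\langle\pi\nu_k,\pi z-\pi x_k\rangle\ge c\ell_k-3\sigma\Lambda'\ge c\ell_k-\varepsilon'\ell.$$

We may thus append $\pi z$ to the projected chain, giving the new step the weight $\ell$ and the vector $(\pi z-\pi x_{b-1})/\ell$. The result is still an $\varepsilon'$-chain. A second use of the statement in dimension $m-1$ yields

$$|z-x_a|\ge\eta'\Lambda'\ge\kappa\Lambda.$$

This contradicts (3.5) and proves the claim.

*Step 3: the future of a block is pointed.* For $b\le j\le N$ put $w_j=x_j-x_a$. By (3.3) and (3.4),

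$$\langle\nu_k,x_j-x_k\rangle\ge c\ell_k-\varepsilon L_{a,j}\ge c\ell_k-\delta|w_j|\qquad(k\in[a,b)).\tag{3.8}$$

Take $\lambda_b,\dots,\lambda_N\ge0$ with sum $1$, and set

$$z=\sum_j\lambda_jx_j,\qquad M=\sum_j\lambda_j|w_j|.$$

Averaging (3.8) and using Step 2, we get

$$\kappa\Lambda\le\max\{|z-x_a|,\ \delta M\}.\tag{3.9}$$

In particular, putting all the mass on one index,

$$|w_j|\ge\kappa\Lambda\qquad(b\le j\le N).\tag{3.10}$$

We now find a unit vector $e$ such that

$$\langle e,w_j\rangle\ge\delta|w_j|\qquad(b\le j\le N).\tag{3.11}$$

If $b=N$, take $e=w_N/|w_N|$. Suppose that $b<N$, so that $[a,b)$ is not flat. The support function of $\operatorname{conv}\{\pm\nu_k:k\in[a,b)\}$ then exceeds $\sigma$ on the unit sphere. This convex hull therefore contains the ball of radius $\sigma$ about $0$.

Consider the seminorm $\psi(\nu)=\sum_j\lambda_j|\langle\nu,w_j\rangle|$. By (3.8), $\langle\nu_k,w_j\rangle\ge-\Lambda-\delta|w_j|$. Using $|s|=s+2(-s)_+$, we obtain

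$$\psi(\nu_k)\le|z-x_a|+2\Lambda+2\delta M\qquad(k\in[a,b)).$$

By convexity, the same bound holds on the ball of radius $\sigma$. On the other hand, the sum of the values of $\psi$ on an orthonormal basis is at least $M$. Together with (3.9) and $\kappa\le1/2$, this gives

$$\frac\sigma mM\le|z-x_a|+2\Lambda+2\delta M\le\frac3\kappa\big(|z-x_a|+\delta M\big).$$

Since $\kappa\sigma/(3m)=2\delta$, we conclude that $|z-x_a|\ge\delta M$. By homogeneity,

$$\Big|\sum_j\lambda_jw_j\Big|\ge\delta\sum_j\lambda_j|w_j|\qquad\text{for all }\lambda_j\ge0.$$

The point $v$ of least norm in $\operatorname{conv}\{w_j/|w_j|\}$ thus has $|v|\ge\delta$, and $e=v/|v|$ satisfies (3.11).

*Step 4: conclusion.* By (3.10) and (3.11), Lemma 3.1 applies to $p_i=x_{a_i}$ and $\Lambda_i=L_{a_i,a_{i+1}}$. It gives $L_{0,N}\le\eta^{-1}|x_N-x_0|$, which completes both inductions. $\square$

**Proof of Theorem 3.1.** If $\ell_k=0$, then $x_k=x_{k+1}$ and the index $k$ can be deleted. So assume that all weights are positive. By separation, (3.1) gives unit vectors $\nu_k$ with

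$$\langle\nu_k,y-x_k\rangle\ge c\ell_k\qquad\text{for }y\in\{x_{k+1},\dots,x_N,z\}.$$

If $z\ne x_N$, append $z$ with weight $|z-x_N|$ and vector $(z-x_N)/|z-x_N|$. In either case we have a $0$-chain ending at $z$. Proposition 3.1 gives the result with $\Gamma(n,c)=1/\eta_n$. $\square$

**Remark 3.1** The proof gives a constant that grows like a tower of exponentials in $n$, and we do not claim that this order is sharp. Some dependence on $n$ is necessary. Indeed, a shortest edge path between opposite vertices of the unit cube satisfies (3.1) with $c=1$, and has length $n$ and chord $\sqrt n$.

The theorem applies directly to curves satisfying an angle condition.

**Corollary 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be $C^1$ and quasiconvex, and let $c\in(0,1]$. Let $x:[0,T]\to\mathbb R^n$ be absolutely continuous, with $\nabla f(x(t))\ne0$ for all $t$ and*

$$\langle-\nabla f(x),\dot x\rangle\ge c\,|\nabla f(x)|\,|\dot x|\quad\text{a.e.}$$

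*Then*

$$\int_0^T|\dot x|\,dt\le\Gamma(n,c/2)\operatorname{dist}\big(x(0),\{f\le f(x(T))\}\big).$$

**Proof.** The function $f(x(t))$ is nonincreasing, and $\nu(t)=-\nabla f(x(t))/|\nabla f(x(t))|$ is continuous. Choose a subdivision $(t_k)$ on whose intervals $\nu$ oscillates by at most $c/2$. Put $x_k=x(t_k)$ and $\ell_k=\int_{t_k}^{t_{k+1}}|\dot x|\,dt$. Then

$$\langle\nu(t_{k+1}),x_{k+1}-x_k\rangle\ge c\ell_k/2.$$

Quasiconvexity gives $\langle\nu(t_{k+1}),y-x_{k+1}\rangle\ge0$ whenever $f(y)\le f(x_{k+1})$. Thus (3.1) holds with constant $c/2$ for every $z$ such that $f(z)\le f(x(T))$. $\square$

## 4 Descent sequences and proximal algorithms

In this section $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $S=\arg\min F$ is nonempty. For $x\in\operatorname{dom}F$ set

$$R(x)=\operatorname{dist}(x,S)+\sqrt{F(x)-\min F},\qquad G(x)=\max_u\Big\{F(x)-F(u)-\tfrac12|u-x|^2\Big\}.$$

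We use two standard facts. First, let $p$ attain the maximum defining $G(x)$. Then $w=x-p$ belongs to $\partial F(p)$, and $F(p)=F(x)-G(x)-\frac12|w|^2$. Hence

$$F(z)\ge F(x)+\langle w,z-x\rangle-G(x)+\tfrac12|w|^2\qquad\text{for all }z.$$

It follows that

$$w\in\partial_{G(x)}F(x),\qquad|w|^2\le2G(x).\tag{4.1}$$

Second, the definition of $\partial_\varepsilon F$ shows that, for $x,y\in\operatorname{dom}F$,

$$w\in\partial_\varepsilon F(y)\ \Longrightarrow\ w\in\partial_{\varepsilon'}F(x),\qquad\varepsilon'=\varepsilon+F(x)-F(y)+|w|\,|x-y|.\tag{4.2}$$

### 4.1 An abstract convergence theorem

**Theorem 4.1** *Let $K\ge1$. Let $(x^k)$ be a finite or infinite sequence in $\operatorname{dom}F$, and put $\Delta_k=F(x^k)-F(x^{k+1})$. Assume that at every step*

- *(d1) $|x^{k+1}-x^k|^2\le K\Delta_k$;*
- *(d2) there is $w^k\in\partial_{K\Delta_k}F(x^k)$ with $|w^k|^2\le K\Delta_k$.*

*Then, for a constant $\Gamma_1$ depending only on $n$ and $K$, and with sums taken over all steps,*

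$$\sum_k\sqrt{\Delta_k}\le\Gamma_1R(x^0),\qquad\sum_k\big(F(x^k)-\min F\big)\le\Gamma_1R(x^0)^2.$$

*In particular, an infinite sequence has finite length and converges to a point of $S$.*

**Proof.** It suffices to prove the estimates for finite sequences $x^0,\dots,x^N$. Put $r_k=\sqrt{\Delta_k}$. If $r_k=0$, then $x^k\in S$ by (d2), and the sequence is constant from then on. So assume that $r_k>0$ for $k<N$. By (d2),

$$F(x^k)-F(y)\le Kr_k^2+\langle w^k,x^k-y\rangle\qquad\text{for all }y.\tag{4.3}$$

One step need not decrease $F$ enough to absorb the error $Kr_k^2$. We therefore group the steps.

Taking $y=x^{k+2}$ in (4.3) gives $r_{k+1}^2\le2Kr_k^2+Kr_kr_{k+1}$, and hence $r_{k+1}\le3Kr_k$. Let $T=\lceil8K\rceil$ and $Q=T(3K)^T$. Then

$$\sum_{k\le i<\min(k+T,N)}r_i\le Qr_k,\qquad r_{k+T}\le Qr_k\ \text{ if }k+T<N.\tag{4.4}$$

Call $k$ *slow* if $k+T\le N$ and $r_i\ge r_k/2$ for all $k\le i<k+T$. From an index $k<N$ that is not slow, make the following jump. If $k+T>N$, go to $N$. Otherwise go to an index $i\in(k,k+T)$ with $r_i<r_k/2$. Repeat until an index $k^*$ is reached that is slow or equal to $N$. If $k$ is itself slow or equal to $N$, put $k^*=k$. By (4.4) and summation of a geometric series,

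$$\sum_{k\le i<k^*}r_i\le2Qr_k\qquad(k<N).\tag{4.5}$$

Define $k_0=0^*$, and $k_{s+1}=(k_s+T)^*$ as long as $k_s<N$. Set

$$\ell_s=\sqrt K\sum_{k_s\le i<k_{s+1}}r_i.$$

By (d1), (4.4) and (4.5),

$$|x^{k_{s+1}}-x^{k_s}|\le\ell_s\le3Q^2\sqrt K\,r_{k_s}.$$

Let $k=k_s<N$, and let $y$ satisfy $F(y)\le F(x^{k_{s+1}})$. Since $k$ is slow,

$$F(x^k)-F(y)\ge Tr_k^2/4\ge2Kr_k^2.$$

Now (4.3) and $|w^k|\le\sqrt K\,r_k$ give

$$|x^k-y|\ge\sqrt K\,r_k\ge\frac{\ell_s}{3Q^2}.$$

Let $z$ be the point of $S$ nearest to $x^0$. The sublevel sets of $F$ are convex, so Theorem 3.1 applies to the points $x^{k_s}$ and $z$, with $c=1/(3Q^2)$. Using (4.5) for the indices before $k_0$, we obtain

$$\sqrt K\sum_{k<N}r_k\le2Q\sqrt K\,r_0+\Gamma(n,c)\big(|x^0-z|+2Q\sqrt K\,r_0\big).$$

Since $r_0^2\le F(x^0)-\min F$, this is the first estimate.

By (d1), it also bounds every $|x^k-z|$ by a constant times $R(x^0)$. With $y=z$, (4.3) gives

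$$F(x^k)-\min F\le K\Delta_k+\sqrt K\,r_k|x^k-z|,$$

and summation yields the second estimate. Finally, an infinite sequence has finite length by (d1), and its limit lies in $S$ by lower semicontinuity. $\square$

### 4.2 Algorithms

The hypotheses of (i) below are the sufficient decrease and relative error conditions of [2].

**Corollary 4.1** *Let $a,b>0$, and let $(x^k)$ be an infinite sequence in $\operatorname{dom}F$. Suppose that one of the following holds for all $k$.*

*(i) $F(x^{k+1})+a|x^{k+1}-x^k|^2\le F(x^k)$, and there is $w\in\partial F(x^{k+1})$ with $|w|\le b|x^{k+1}-x^k|$.*

*(ii) $x^{k+1}$ minimizes a function $F_k$ such that*

$$F_k\ge F+a|\cdot-x^k|^2\ \text{ on }\mathbb R^n,\qquad F_k\le F+\tfrac b2|\cdot-x^k|^2\ \text{ on }\tfrac12(x^k+\operatorname{dom}F).$$

*Then $(x^k)$ has finite length and converges to a minimizer of $F$, and $F(x^k)-\min F=o(1/k)$.*

**Proof.** In case (i), (d1) is immediate and $|w|^2\le b^2\Delta_k/a$. By (4.2), $w\in\partial_\varepsilon F(x^k)$ with $\varepsilon=(1+b/a)\Delta_k$. This is (d2).

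In case (ii), the inequalities $F_k(x^{k+1})\le F_k(x^k)\le F(x^k)$ give (d1). Let $p$ attain the maximum defining $G(x^k)$, and put $s=\min(1/2,1/b)$. By convexity of $F$,

$$F(x^{k+1})\le F_k\big(x^k+s(p-x^k)\big)\le F(x^k)-sG(x^k).$$

Hence (4.1) gives (d2).

Theorem 4.1 therefore applies in both cases. The rate follows because the gaps $F(x^k)-\min F$ are nonincreasing and summable. $\square$

**Example 4.1** In (a) and (b), $F=f+g$ has a minimizer, $f$ is convex with $L$-Lipschitz gradient, and $g$ is closed, proper and convex.

*(a) Variable metric forward-backward methods.* Consider

$$x^{k+1}=\arg\min_u\Big\{g(u)+\langle\nabla f(x^k),u\rangle+\tfrac12\langle H_k(u-x^k),u-x^k\rangle\Big\},$$

where the $H_k$ are symmetric, with eigenvalues in a fixed compact subset of $(L/2,+\infty)$. For $s^k=x^{k+1}-x^k$, the optimality condition and the descent lemma give

$$\Delta_k\ge\langle H_ks^k,s^k\rangle-\tfrac L2|s^k|^2,\qquad\nabla f(x^{k+1})-\nabla f(x^k)-H_ks^k\in\partial F(x^{k+1}).$$

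So (i) holds. In contrast with the Hilbert space results [11, 20], no relation between $H_k$ and $H_{k+1}$ is needed.

*(b) Cyclic block proximal gradient methods.* Let $g(x)=\sum_ig_i(x_i)$ be block separable. Update the blocks in turn by proximal gradient steps with a fixed stepsize $\tau\in(0,2/L)$, and let $x^k$ be the point reached after $k$ cycles. Adding the decreases over one cycle gives $\Delta_k\ge(1/\tau-L/2)|s^k|^2$.

Let $y^{k,i}$ be the point at which the gradient is evaluated for block $i$. The vector with blocks

$$\nabla_if(x^{k+1})-\nabla_if(y^{k,i})-s^k_i/\tau$$

belongs to $\partial F(x^{k+1})$, and each block has norm at most $(L+1/\tau)|s^k|$. So (i) holds. For these convex problems, the finite length conclusion of [8] is thus valid without the KL assumption.

*(c) The regularized interior proximal method.* Let $f$ be finite and convex, with a minimizer on $\mathbb R^n_+$, and put $F=f+\delta_{\mathbb R^n_+}$. The method of [3] minimizes $F_k=F+c_kd_\varphi(\cdot,x^k)$ and keeps the iterates positive. If the $c_k$ stay in a compact subset of $(0,+\infty)$, Example 2.1(b) shows that (ii) holds. Condition (2.4) is not needed.

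## 5 Asymptotic analysis of the continuous systems

We return to $(A\text{-}DM)$ under $(\mathcal H)$. We use the functions $R$ and $G$ of Section 4 with $F=f+\delta_{\overline C}$, and write $f^*=\min_{\overline C}f$.

### 5.1 Convergence and finite length

**Lemma 5.1** *Let $A$ be an elliptic barrier operator and $x(\cdot)$ a trajectory of $(A\text{-}DM)$. Suppose that (2.2) holds at $(x(t),\nabla f(x(t)))$ for all $t\in[t_0,t_1]$. Then*

$$\int_{t_0}^{t_1}|\dot x|\,dt\le\Gamma_2R(x(t_0)),\qquad\int_{t_0}^{t_1}\big(f(x)-f^*\big)\,dt\le\Gamma_2R(x(t_0))^2,$$

*where $\Gamma_2$ depends only on $n$, $\alpha$ and $\beta$.*

**Proof.** Convexity of $f$ gives $\gamma(x,\nabla f(x))\ge G(x)$. Hence (r2) and (2.2) imply

$$-\frac d{dt}f(x(t))\ge\max\big\{\alpha|\dot x(t)|^2,\ \beta G(x(t))\big\}\qquad\text{on }[t_0,t_1].\tag{5.1}$$

Put $x^k=x(t_0+k)$ for $0\le k\le\lfloor t_1-t_0\rfloor$. By the Cauchy-Schwarz inequality, the arc from $x^k$ to $x^{k+1}$ has length at most $\sqrt{\Delta_k/\alpha}$. By the mean value theorem, this arc contains a point $y$ with $G(y)\le\Delta_k/\beta$.

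Now (4.1) provides $w\in\partial_{G(y)}F(y)$ with $|w|^2\le2\Delta_k/\beta$. By (4.2), $w\in\partial_\varepsilon F(x^k)$ with

$$\varepsilon=\Big(\frac1\beta+1+\sqrt{\frac2{\alpha\beta}}\Big)\Delta_k.$$

Thus (d1) and (d2) hold with $K=1+1/\alpha+2/\beta$. Since $f(x(t))$ is nonincreasing, Theorem 4.1 bounds both integrals over the complete unit intervals. The remaining interval contributes at most $R(x(t_0))/\sqrt\alpha$ to the first integral and $R(x(t_0))^2$ to the second. $\square$

**Theorem 5.1** *Assume $(\mathcal H)$. Let $A$ be an elliptic barrier operator and $x(\cdot)$ a trajectory of $(A\text{-}DM)$. Suppose that $A$ is uniformly elliptic, or that it is uniformly elliptic near some cluster point of $x(\cdot)$. Then*

*(i) $\dot x\in L^1(0,+\infty;\mathbb R^n)$, and $x(t)$ converges to a point of $S$;*

*(ii) $\int_0^{+\infty}(f(x(t))-f^*)\,dt<+\infty$, and $f(x(t))-f^*=o(1/t)$.*

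*If $A$ is uniformly elliptic, then moreover*

$$\int_0^{+\infty}|\dot x|\,dt\le\Gamma_2(n,\alpha,\beta)\Big(\operatorname{dist}(x(0),S)+\sqrt{f(x(0))-f^*}\Big).\tag{5.2}$$

**Proof.** If $A$ is uniformly elliptic, apply Lemma 5.1 with $t_0=0$ and let $t_1\to+\infty$. This gives (5.2) and the integrability in (ii). Hence the trajectory converges and its limit is a minimizer. The rate follows from the monotonicity of $f(x(t))$.

Now suppose that $x(s_j)\to\bar x$ for some $s_j\to+\infty$, and that $A$ is uniformly elliptic near $\bar x$. Since $\nabla f$ is locally bounded, there are $\beta,\rho>0$ such that (2.2) holds at $(x,\nabla f(x))$ for all $x\in C$ with $|x-\bar x|\le\rho$.

We first show that $\bar x\in S$. By (r2), $f(x(t))$ decreases to a finite limit and $\dot x\in L^2$. Thus $x(t)\to\bar x$ uniformly on the intervals $[s_j,s_j+1]$. For $u\in\overline C$ and large $j$, (5.1) gives

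$$f(x(s_j))-f(x(s_j+1))\ge\beta\int_{s_j}^{s_j+1}\Big(f(x(t))-f(u)-\tfrac12|u-x(t)|^2\Big)dt.$$

In the limit, $f(\bar x)\le f(u)+\frac12|u-\bar x|^2$ for all $u\in\overline C$. Hence $G(\bar x)=0$, and $\bar x\in S$ by (4.1).

It follows that $R(x(s_j))\to0$. Choose $t_0=s_j$ such that

$$|x(t_0)-\bar x|+\Gamma_2R(x(t_0))<\rho.$$

If there were a first time $t_1>t_0$ with $|x(t_1)-\bar x|=\rho$, Lemma 5.1 on $[t_0,t_1]$ would give a contradiction. So the lemma applies on every interval $[t_0,t_1]$, and (i) and (ii) follow as before. $\square$

The constant in (5.2) depends neither on $f$ nor on the shape of $C$. We now apply the theorem to the operators of Example 2.1.

**Corollary 5.1** *Under $(\mathcal H)$, conclusions (i) and (ii) of Theorem 5.1 hold for the following trajectories.*

*(a) Every trajectory of $(A^{\tilde D_h}\text{-}DM)$ that does not tend to infinity in norm. This includes all trajectories if $S$ is bounded or if $\nabla h$ is globally Lipschitz.*

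*(b) Every trajectory of $(A^{d_\varphi}\text{-}DM)$, for all $\alpha,\mu>0$.*

*(c) Every trajectory of $(A^{D_h}\text{-}DM)$ that has a cluster point in $C$.*

**Proof.** Combine Example 2.1 with Theorem 5.1. For (a), recall that if $S$ is nonempty and bounded, then all sublevel sets of $F$ are bounded. $\square$

**Remark 5.1** With $h=\frac12|\cdot|^2$, part (a) concerns the continuous gradient projection method, whose convergence is classical [5, 9]. Replacing $f$ by $\tau f$ shows that its trajectories have finite length for every stepsize $\tau>0$. When $S$ is unbounded and $\nabla h$ is only Lipschitz on bounded sets, we do not know whether a trajectory in (a) can tend to infinity.

### 5.2 Two counterexamples

The first example shows that the constant $\beta$ in (2.2) cannot be allowed to vanish with $v$, however slowly.

**Example 5.1** Let $C=\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Let $\omega:[0,+\infty)\to[0,1)$ be any concave increasing bijection, and set

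$$A_xv=\omega(|v|)^2v+\omega(|v|)Jv.$$

This map is Lipschitz because $s\omega'(s)\le\omega(s)$ almost everywhere. It satisfies (r2) with $\alpha=1/2$ and (r3), while (v) is vacuous. Moreover,

$$\langle A_xv,v\rangle=2\omega(|v|)^2\gamma(x,v).$$

Take $f(x)=\chi(|x|-1)$, where $\chi'(s)=\omega^{-1}(\min\{s_+,1/2\})$. The function $\chi'$ is nonnegative, nondecreasing and Lipschitz, so $(\mathcal H)$ holds. In polar coordinates, for $1<r<3/2$,

$$\dot r=-(r-1)^2\chi'(r-1),\qquad\frac{d\theta}{dr}=\frac1{r(r-1)}.$$

Thus $r\to1$ and $\theta\to-\infty$. Every point of the unit circle is a cluster point.

The second example shows that the restriction in Corollary 5.1(c) cannot be removed. It uses the kernel of [9, Example 4.2]. Related oscillations were found for central paths by Gilbert-Gonzaga-Karas [15], and for other Bregman dynamics in [7].

**Proposition 5.1** *Let $C=\mathbb R^2_{++}$, $\alpha,\mu>0$, and*

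$$h(x)=\tfrac\alpha2|x|^2-\mu\log x_1-\mu\log x_2.$$

*There is a function $f$ satisfying $(\mathcal H)$ for which no trajectory of (2.5) starting in $(0,3/4]\times[1,3/2]$ converges.*

**Proof.** Put $m_j=1$ for even $j$ and $m_j=3/2$ for odd $j$. Define $m$ on $(0,1]$ by $m(s)=m_j$ when $j^2\le\log(1/s)<(j+1)^2$. Let

$$f(x)=\int_0^1\big(x_1-s\,w(s,x_2)\big)_+^2\,ds,\qquad w(s,x_2)=1-(x_2-m(s))^2.$$

This function is convex and nonnegative, and it vanishes on $\{0\}\times[1,3/2]$. Its partial derivatives

$$\partial_1f=2\int_0^1(x_1-sw)_+\,ds,\qquad\partial_2f=4\int_0^1s\,(x_2-m(s))\,(x_1-sw)_+\,ds$$

are Lipschitz on bounded sets. So $(\mathcal H)$ holds.

By the mean value theorem, (2.5) reads

$$\dot x_i=-\frac{\partial_if(x)}{\alpha+\mu\zeta_i^{-2}},\qquad\zeta_i>0,\quad|\zeta_i-x_i|\le\frac{|\partial_if(x)|}\alpha.\tag{5.3}$$

Thus $x_1$ is nonincreasing. Also $\dot x_2\ge0$ when $x_2\le1$, and $\dot x_2\le0$ when $x_2\ge3/2$. The set $(0,3/4]\times[1,3/2]$ is therefore invariant. On it $3/4\le w\le1$, so

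$$x_1^2\le\partial_1f\le\tfrac43x_1^2,\qquad\partial_2f=O(x_1^3).$$

On this set, $\dot x_1$ is a continuous and negative function of $x$. Hence $x_1\to0$. By (5.3), $\zeta_1/x_1\to1$ and $\zeta_2-x_2\to0$. In particular, $-\dot x_1/x_1^4$ eventually lies between two positive constants. In the variable $\tau=\log(1/x_1)$ we obtain

$$\frac{dx_2}{d\tau}=-\rho(\tau)\,x_1^{-3}\partial_2f(x),\tag{5.4}$$

where $\rho$ eventually lies between two positive constants.

Let $\tau\in I_j=[j^2+j,\,j^2+j+1]$ with $j\ge1$. Then $m(x_1\sigma)=m_j$ for $e^{-j}<\sigma\le4/3$. The substitution $s=x_1\sigma$ gives, uniformly on $I_j$ as $j\to\infty$,

$$x_1^{-3}\partial_2f(x)=\frac{2(x_2-m_j)}{3\big(1-(x_2-m_j)^2\big)^2}+o(1).$$

Suppose that $x_2$ converges to some $\bar x_2$. Then $|\bar x_2-m_j|\ge1/4$ for all $j$ of one parity. For large such $j$, (5.4) shows that $dx_2/d\tau$ has constant sign on $I_j$ and is bounded away from zero, uniformly in $j$. So $x_2$ changes by at least a fixed amount on infinitely many of the intervals $I_j$. This contradicts its convergence. $\square$
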